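\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}

\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbf{1}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\up}{\uparrow}
\newcommand{\dn}{\downarrow}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\title{A short proof of the exit identities for\\ additive-increase and multiplicative-decrease processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a process that increases at unit speed and is multiplied by a fixed $p\in(0,1)$ at the epochs of a Poisson process. Van der Hofstad, Kapodistria, Palmowski and Shneer found the Laplace transforms of its one- and two-sided exit times. Their main step is to solve a functional equation for a second, spatial transform and then to invert it.

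We give a short proof of all four identities, for every transform variable with positive real part, that uses no spatial transform. Two scale functions are written down as finite sums of exponentials. Their continuity is an instance of Lagrange interpolation, and Dynkin's formula and one limit finish the proof. The downward one-sided identity is proved in corrected form, since its display in the arXiv version of their paper contains three errors. The proof also shows that the denominator in that identity never vanishes, and it replaces the two-sided recursion by a closed formula.
\end{abstract}

\section{Introduction}\label{sec-intro}

Let $N$ be a Poisson process of rate $\lambda>0$ and let $p\in(0,1)$. The additive-increase and multiplicative-decrease process $X=(X_t)_{t\ge0}$ lives on $[0,\infty)$, moves upwards at unit speed between the epochs of $N$, and jumps from $X_{t-}$ to $pX_{t-}$ at each epoch. Any other positive slope reduces to this one by a change of time unit. The process is a basic example of a growth-collapse model \cite{BPSZ}, and it describes the window size of the Transmission Control Protocol \cite{LL}.

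\paragraph{Main contribution of the paper.}
We study the passage times
\[
\tau_{\up a}=\inf\{t\ge0\colon X_t>a\},\qquad \tau_{\dn b}=\inf\{t\ge0\colon X_t<b\}.
\]
The main result of van der Hofstad, Kapodistria, Palmowski and Shneer \cite[Theorems 2.1--2.4]{HKPS} identifies the Laplace transforms of these times, both one-sided and two-sided. We give a short, self-contained proof of these four theorems for all complex transform variables $w$ with $\re w>0$. They carry the same numbers here. One display in Theorem \ref{thm2} has to be corrected, as explained in Remark \ref{rem-corr}. All formulas and numbers quoted from \cite{HKPS} refer to its arXiv version; we have not compared them with the journal version.

The difficult case is the downward one-sided problem. In \cite{HKPS}, a first-step equation is transformed in the space variable and the resulting functional equation is iterated. An unknown value of the transform is then found by cancelling a pole, and the series is split into partial fractions and inverted. D'Auria and Palmowski \cite{DP} recently extended the transform method to Markov-modulated processes. With a single phase, their recursion is that of \cite{HKPS}. Both papers treat the two-sided problem by a separate recursion in the upper level. None of these steps is needed below.

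The upward one-sided problem had been solved earlier by means of the generator; see L\"opker and van Leeuwaarden \cite{LL} and L\"opker and Stadje \cite{LS}. Our proof of Theorem \ref{thm1} is that known argument. The description of exit problems through two scale functions $W$ and $Z$, and the passage from two barriers to one by a limit, come from the theory of spectrally negative L\'evy processes \cite[Chapter 8]{Kyp}. See \cite{AGV,Noba} for general Markov processes without upward jumps.

\paragraph{Explicit harmonic functions as the main method.}
Discounted harmonic functions of $X$ satisfy a pantograph equation, which has classical solutions in the form of power series and of Dirichlet series \cite{Ise,KM}. A lower barrier calls for solutions that are constant below it. We obtain them by cutting off the terms of a Dirichlet series and adding up several such truncated series. The equation then holds away from a geometric sequence of points, and it remains only to check that the jumps at these points cancel. They do, because the coefficients are Lagrange interpolation weights. The constant in the downward formula is the one that removes the fastest growing exponential.

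These coefficients already appear in \cite{HKPS}, whose formula suggested our ansatz. That paper also mentions differential equations as another way to reach its recursion. What we add is the closed form of $W$ and $Z$ and their direct verification.

\paragraph{Organisation of the paper.}
Section \ref{sec-exit} contains the four identities and their complete proofs. Section \ref{sec-refl} applies them to three reflected processes. Section \ref{sec-disc} comments on the method and its scope.

\section{Exit identities}\label{sec-exit}

Throughout, $\re w>0$ and
\[
q=w+\lambda,\qquad r=\lambda/q,\qquad\text{so that}\quad |r|<1,\quad 1-r=w/q .
\]
Write $\E_x$ for expectation given $X_0=x$, put $\e^{-w\infty}=0$, and define
\begin{align*}
Z_\up(w;x,a)&=\E_x[\e^{-w\tau_{\up a}}], &
L_\up(w;x,a,b)&=\E_x[\e^{-w\tau_{\up a}}\I_{\{\tau_{\up a}<\tau_{\dn b}\}}],\\
Z_\dn(w;x,b)&=\E_x[\e^{-w\tau_{\dn b}}], &
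L_\dn(w;x,a,b)&=\E_x[\e^{-w\tau_{\dn b}}\I_{\{\tau_{\dn b}<\tau_{\up a}\}}].
\end{align*}
In \cite{HKPS}, $\tau_{\dn b}$ is defined with a weak inequality. For $x>b$ this almost surely makes no difference, because the positions after jumps have continuous laws. For $x=b$, the strict inequality is the one that their two-sided formulas require.

Let $b\ge0$. We call $f\colon[0,\infty)\to\mathbb C$ \emph{harmonic above $b$} if it has a constant value $f(b-)$ on $[0,b)$, is continuous on $[b,\infty)$, and satisfies the pantograph equation
\begin{equation}\label{P}
f'(x)=qf(x)-\lambda f(px)
\end{equation}
for $x>b$, with finitely many exceptions in each bounded interval. The only probabilistic input is the following standard form of Dynkin's formula.

\begin{lem}[Dynkin's formula]\label{lem-D}
If $f$ is harmonic above $b$, then, for $a\ge b$ and $x\in[0,a]$,
\begin{equation}\label{D}
f(x)=f(a)L_\up(w;x,a,b)+f(b-)L_\dn(w;x,a,b).
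\end{equation}
For $b=0$ this reads $f(x)=f(a)Z_\up(w;x,a)$.
\end{lem}

\begin{proof}
The case $x<b$ is trivial, so let $x\ge b$ and $\tau=\tau_{\up a}\wedge\tau_{\dn b}$. By \eqref{P}, $f$ is Lipschitz on $[b,a]$ and $f'(y)-wf(y)=-\lambda[f(py)-f(y)]$ for almost every $y$ there. Adding the increments between jumps to those at jumps gives
\[
\e^{-w(t\wedge\tau)}f(X_{t\wedge\tau})-f(x)
=\int_{(0,t\wedge\tau]}\e^{-ws}\big[f(pX_{s-})-f(X_{s-})\big]\,(\dd N_s-\lambda\,\dd s).
\]
The integrand is bounded and predictable, so the right-hand side has mean zero. Let $t\to\infty$ and use bounded convergence. Since $X_\tau=a$ at an upward exit and $X_\tau<b$ at a downward one, \eqref{D} follows.
\end{proof}

The upward one-sided problem needs only a power series.

\begin{thm}[Upward one-sided exit problem]\label{thm1}
For $0\le x\le a$,
\[
Z_\up(w;x,a)=\frac{H_w(x)}{H_w(a)}=\frac{Z_\up(w;0,a)}{Z_\up(w;0,x)},
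\qquad
H_w(x)=1+w\sum_{n=1}^\infty\frac{x^n}{n!}\prod_{i=1}^{n-1}(q-\lambda p^i).
\]
\end{thm}

\begin{proof}
We have $H_w(x)=\sum_{n\ge0}h_nx^n/n!$ with $h_0=1$ and $h_{n+1}=(q-\lambda p^n)h_n$. Hence $H_w$ is entire and solves \eqref{P}, and Lemma \ref{lem-D} gives $H_w(x)=H_w(a)Z_\up(w;x,a)$. The choice $x=0$ shows that $H_w(a)\ne0$ and $Z_\up(w;0,a)=1/H_w(a)$.
\end{proof}

Now fix $b>0$. For $i,l\ge0$, with empty products equal to $1$, put
\[
\alpha_i=\frac{r^i}{\prod_{j=1}^i(1-p^j)},\qquad
\gamma_l=\frac{r^l}{\prod_{j=1}^l(1-p^{-j})},\qquad
E_{i,l}(x)=\e^{q(p^ix-p^{-l}b)}\,\I_{\{p^ix\ge p^{-l}b\}}.
\]
Let $n(x)$ be the number of \emph{grid points} $b,b/p,b/p^2,\dots$ in $[0,x]$. The scale functions are
\begin{equation}\label{WZ}
W(x)=\sum_{i,l\ge0}\alpha_i\gamma_l\,p^{-l}E_{i,l}(x),\qquad
Z(x)=r^{n(x)}+(1-r)\sum_{i,l\ge0}\alpha_i\gamma_l\,E_{i,l}(x).
\end{equation}
Both sums are finite, since $E_{i,l}(x)=0$ unless $i+l<n(x)$.

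\begin{lem}[Scale functions]\label{lem-WZ}
$W$ and $Z$ are harmonic above $b$, with $W(b-)=0$ and $W(b)=Z(b-)=Z(b)=1$.
\end{lem}

\begin{proof}
Clearly $W=0$ and $Z=1$ on $[0,b)$. Let $x>b$ be off the grid. Then
\[
E_{i,l}'(x)=qp^iE_{i,l}(x),\qquad E_{i,l}(px)=E_{i+1,l}(x),\qquad q(1-p^i)\alpha_i=\lambda\alpha_{i-1}\quad(i\ge1),
\]
so $\sum_i\alpha_iE_{i,l}$ satisfies \eqref{P} at $x$ for every $l$. So does $r^{n(\cdot)}$, because $n(px)=n(x)-1$. Thus $W$ and $Z$ satisfy \eqref{P} off the grid.

Both functions are right-continuous. At the grid point $bp^{-k}$, the functions $E_{i,k-i}$ with $0\le i\le k$ jump from $0$ to $1$, and all other $E_{i,l}$ are continuous. The numbers
\begin{equation}\label{Lag}
r^{-k}\alpha_i\gamma_{k-i}=\prod_{j=0,\,j\ne i}^k\frac1{1-p^{i-j}}=\prod_{j=0,\,j\ne i}^k\frac{0-p^j}{p^i-p^j}
\end{equation}
are the values at $0$ of the Lagrange basis polynomials for the nodes $1,p,\dots,p^k$. Interpolating the polynomials $1$ and $z$ therefore gives
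\[
\sum_{i=0}^k\alpha_i\gamma_{k-i}=r^k\quad(k\ge0),\qquad
\sum_{i=0}^k\alpha_i\gamma_{k-i}\,p^i=0\quad(k\ge1).
\]
By the first identity, the jump of $Z$ at $bp^{-k}$ is $r^{k+1}-r^k+(1-r)r^k=0$. By the second, the jump of $W$ is $0$ for $k\ge1$. For $k=0$ it is $1$.
\end{proof}

We turn to the downward one-sided problem. Put
\[
G_0=\sum_{l\ge0}\gamma_l\,\e^{-qbp^{-l}},\qquad G_1=\sum_{l\ge0}\gamma_l\,p^{-l}\e^{-qbp^{-l}}.
\]

\begin{thm}[Downward one-sided exit problem]\label{thm2}
Let $b>0$. Then $G_1\neq0$ and, for $x\ge b$,
\begin{equation}\label{Zdown}
Z_\dn(w;x,b)=Z(x)-\frac wq\,\frac{G_0}{G_1}\,W(x).
\end{equation}
Written out, with $\tilde C(w;b)=G_0/G_1-1$, this is
\begin{equation}\label{Zlong}
\begin{split}
Z_\dn(w;x,b)&=\frac wq\sum_{k=1}^\infty r^k\,\I_{\{x<bp^{-k}\}}\\
&\quad+\frac wq\sum_{k=0}^\infty r^k\,\I_{\{x\ge bp^{-k}\}}
\sum_{i=0}^k\frac{1-(1+\tilde C(w;b))p^{i-k}}{\prod_{j=0,\,j\ne i}^k(1-p^{i-j})}\;\e^{qp^i(x-bp^{-k})}.
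\end{split}
\end{equation}
\end{thm}

\begin{proof}
We let $a\to\infty$ in \eqref{D}. The series $\sum_i|\alpha_i|$ and $\sum_l|\gamma_l|p^{-l}$ converge, because their successive ratios tend to $|r|$ and to $0$. Moreover, $\e^{-qa}E_{i,l}(a)$ has modulus at most $1$ and tends to $\e^{-qbp^{-l}}\I_{\{i=0\}}$. By dominated convergence,
\begin{equation}\label{lim}
\e^{-qa}W(a)\to G_1,\qquad \e^{-qa}Z(a)\to(1-r)G_0.
\end{equation}

Let $v=\re w$ and $\theta=\prod_{i\ge0}\big(1-\lambda p^i/(v+\lambda)\big)>0$. Comparing Taylor coefficients shows that $H_v(a)\ge\theta\,\e^{(v+\lambda)a}$. Hence, by Theorem \ref{thm1},
\begin{equation}\label{bound}
|\e^{qa}L_\up(w;x,a,b)|\le \e^{(v+\lambda)a}Z_\up(v;x,a)\le H_v(x)/\theta .
\end{equation}

For $f=W$ and $x=b$, \eqref{D} says that $W(a)L_\up(w;b,a,b)=1$. Together with \eqref{lim} and \eqref{bound}, this gives $|G_1|\ge\theta/H_v(b)>0$. Next take $f=Z-(1-r)(G_0/G_1)W$, so that \eqref{D} becomes
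\[
f(x)=f(a)L_\up(w;x,a,b)+L_\dn(w;x,a,b).
\]
By \eqref{lim}, $\e^{-qa}f(a)\to0$, so the first term tends to $0$ by \eqref{bound}. The second tends to $Z_\dn(w;x,b)$, because $\tau_{\up a}\ge a-x$. This proves \eqref{Zdown}. To obtain \eqref{Zlong}, set $k=i+l$ in \eqref{WZ}, and use \eqref{Lag} and $r^{n(x)}=(1-r)\sum_{k\ge n(x)}r^k$.
\end{proof}

\begin{remark}[Comparison with the printed formula]\label{rem-corr}
The constant $\tilde C(w;b)$ is exactly that of \cite[(11)]{HKPS}. By continuity, it does not matter which of the two sums in \eqref{Zlong} receives the equality case $x=bp^{-k}$, $k\ge1$. The second sum of \cite[(10)]{HKPS} differs from ours in three places:
\begin{itemize}
\item[(i)] its indicator is reversed, although it points the right way in the last line of the proof there;
\item[(ii)] its exponent is $qp^ix$ instead of $qp^i(x-bp^{-k})$;
\item[(iii)] it has an extra factor $1/q$.
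\end{itemize}
The last two errors enter in the final step of that proof, the partial fraction expansion and inversion.

The printed formula cannot hold as it stands. Replacing $(w,\lambda,x,b)$ by $(sw,s\lambda,x/s,b/s)$, $s>0$, only changes units. It leaves $Z_\dn$ and the first sum unchanged, but divides the printed second sum by $s$. That sum would thus have to vanish, and $Z_\dn$ would be a discontinuous step function of $x>b$.
\end{remark}

The two-sided problems require no further work.

\begin{thm}[Upward two-sided exit problem]\label{thm3}
Let $0<b\le x\le a$. The function $W$ has no zeros in $[b,\infty)$, and
\begin{equation}\label{Lup}
L_\up(w;x,a,b)=\frac{W(x)}{W(a)}=\frac{L_\up(w;b,a,b)}{L_\up(w;b,x,b)}.
\end{equation}
In particular, $L_\up(w;b,x,b)=\e^{-q(x-b)}$ for $x\le b/p$. For $y=bp^{-k}$ with $k\ge1$, and $x\in(y,y/p]$,
\begin{equation}\label{rec}
L_\up(w;b,x,b)=\e^{-q(x-y)}\bigg(\frac1{L_\up(w;b,y,b)}-\int_0^{x-y}\frac{\lambda\e^{-qt}\,\dd t}{L_\up(w;b,py+pt,b)}\bigg)^{-1}.
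\end{equation}
\end{thm}

\begin{proof}
By \eqref{D}, $W(x)=W(a)L_\up(w;x,a,b)$. The choice $x=b$ gives $W(a)\ne0$ and $L_\up(w;b,a,b)=1/W(a)$, which proves \eqref{Lup}. On $[b,b/p]$ we have $W(x)=\e^{q(x-b)}$ by \eqref{WZ} and continuity. Finally, \eqref{P} says that $\e^{-qt}W(y+t)$ has derivative $-\lambda\e^{-qt}W(py+pt)$. Integration over $[0,x-y]$ gives \eqref{rec}.
\end{proof}

\begin{remark}[Solution of the recursion]
It is observed in \cite[Remark 2.3]{HKPS} that, for $x\in(bp^{-k},bp^{-k-1}]$, one can write $1/L_\up(w;b,x,b)=\sum_{i=0}^ka_{i,k}\e^{qp^ix}$. The coefficients are left undetermined there. By \eqref{WZ}, they are
\[
a_{i,k}=\alpha_i\sum_{l=0}^{k-i}\gamma_l\,p^{-l}\e^{-qbp^{-l}}.
\]
\end{remark}

\begin{thm}[Downward two-sided exit problem]\label{thm4}
For $0<b\le x\le a$,
\[
L_\dn(w;x,a,b)=Z(x)-\frac{W(x)}{W(a)}Z(a)=Z_\dn(w;x,b)-L_\up(w;x,a,b)Z_\dn(w;a,b).
\]
\end{thm}

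\begin{proof}
Apply \eqref{D} to $Z$ and to the right-hand side of \eqref{Zdown}. Both are harmonic above $b$ and equal $1$ on $[0,b)$.
\end{proof}

Theorems \ref{thm1}, \ref{thm3} and \ref{thm4} extend to $\re w=0$ by letting $\re w\dn0$. The denominators remain nonzero, because the identities $H_w(a)Z_\up(w;0,a)=W(a)L_\up(w;b,a,b)=1$ persist in the limit.

\section{Exit identities for reflected processes}\label{sec-refl}

This section is not needed for the main result. It shows that three of the four reflected problems of \cite[Section 3]{HKPS} also have short solutions, of the form familiar from L\'evy processes \cite{AGV,Kyp}. We continue to assume $\re w>0$.

The process reflected at an upper level $a$ waits at $a$ until its next jump. The process reflected at a lower level $b$ is placed at $b$ whenever a jump would take it lower. For $f=W$ and $f=Z$, write $f'_+(a)=qf(a)-\lambda f(pa)$, which is the right derivative at $a>b$.

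\begin{thm}[Reflection at a fixed level]
Let $0<b<a$ and $x\in[b,a]$. Let $\overline\sigma$ be the first time that the process reflected at $a$ is strictly below $b$, and let $\underline\sigma$ be the first time that the process reflected at $b$ exceeds $a$. Then
\[
\E_x[\e^{-w\overline\sigma}]=Z(x)-W(x)\frac{Z'_+(a)}{W'_+(a)},\qquad
\E_x[\e^{-w\underline\sigma}]=\frac{Z(x)}{Z(a)}.
\]
\end{thm}

\begin{proof}
Abbreviate $L_\up(w;x,a,b)$ to $L_\up(x)$, and likewise for $L_\dn$. Both reflected processes agree with $X$ before $\tau_{\up a}\wedge\tau_{\dn b}$, and we apply the strong Markov property at that time.

The first transform satisfies $\varphi=L_\dn+\varphi(a)L_\up$ on $[0,a]$. By Theorems \ref{thm3} and \ref{thm4}, $\varphi=Z-\kappa W$ there for some constant $\kappa$. The exponential wait at $a$ gives $\varphi(a)=r\varphi(pa)$, that is, $Z'_+(a)=\kappa W'_+(a)$. Here $W'_+(a)=W(a)(q-\lambda L_\up(pa))\ne0$.

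The second transform satisfies $\psi=L_\up+\psi(b)L_\dn$, while $Z=Z(a)L_\up+L_\dn$ by \eqref{D}. Evaluating both at $b$, where $Z(b)=1$ and $|L_\dn(b)|<1$, gives $\psi(b)Z(a)=1$. Hence $\psi=Z/Z(a)$.
\end{proof}

Next let $\overline X_t=\sup_{s\le t}X_s$ and $\tau_c=\inf\{t\ge0\colon\overline X_t-X_t>c\}$ for $c>0$. The formula below is of the type found by Lehoczky for diffusions \cite{Leh}.

\begin{thm}[Reflection at the running supremum]
Put $A(y)=L_\up(w;py,y,(y-c)^+)$ and $B(y)=L_\dn(w;py,y,(y-c)^+)$. For $x>0$,
\[
\E_x[\e^{-w\tau_c}]=\int_x^\infty\lambda B(y)\exp\Big\{-\int_x^y\big(q-\lambda A(z)\big)\,\dd z\Big\}\,\dd y .
\]
\end{thm}

\begin{proof}
The time that $X$ spends at its supremum equals the increase of the supremum. By the strong Markov property, the levels at which $X$ jumps away from its supremum form a Poisson process of rate $\lambda$ on $(x,\infty)$. Given these levels, the excursions are independent. The excursion at level $z$ starts from $pz$ and ends on returning to $z$. This happens almost surely, since any gap longer than $z$ between epochs of $N$ forces it.

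An excursion at level $z$ contributes the expected discount $A(z)$ on the event that it does not fall below $z-c$. On the complementary event it contributes $B(z)$, up to the time of that fall. We sum over the level $y$ of the first excursion of the second kind. By the Mecke formula and the generating functional of the Poisson process, that level has weight
\[
\lambda B(y)\,\e^{-w(y-x)}\exp\Big\{-\lambda\int_x^y(1-A(z))\,\dd z\Big\}\,\dd y .
\]
The weight is integrable, because $|A|,|B|\le1$ and $\re w>0$.
\end{proof}

\begin{remark}[Reflection at the running infimum]
We do not solve this problem; \cite[Section 6]{DP} gives a fixed-point equation for it. The expression in \cite[Theorem 3.4(ii)]{HKPS} is the transform of a different time, as Lemma \ref{lem-D} shows.

Let $w>0$, let the initial infimum be $u>0$, and let $u\le x<u+c$. That expression is $F(x)=Z_\dn(w;x,u)+L_\up(w;x,a,u)$, where $a>u+c$ is chosen so that $F(u+c)=1$. On $[0,a]$, $F$ agrees with a function that is harmonic above $u$ and has $F(u-)=1$. By \eqref{D}, $F(x)$ is therefore the transform of $\tau_{\up(u+c)}\wedge\tau_{\dn u}$. The first time that $X$ exceeds its running infimum by $c$ is never earlier than this. It is strictly later when the exit is downward, an event of positive probability.
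\end{remark}

\section{Discussion and further research}\label{sec-disc}

\paragraph{Removing the lower barrier.}
The limit $b\dn0$, which is hard to take in the recursion \eqref{rec} (see \cite[Remark 2.2]{HKPS}), can be taken term by term in \eqref{WZ}. For $x>0$, dominated convergence gives
\[
W(x)\longrightarrow\Big(\sum_{l\ge0}\gamma_lp^{-l}\Big)\sum_{i\ge0}\alpha_i\e^{qp^ix}.
\]
The limit is an entire solution of \eqref{P}, and it equals $1$ at the origin by the second interpolation identity. It therefore has the same Taylor coefficients as $H_w$. So $W$ is a truncation of the classical Dirichlet series for $H_w$.

\paragraph{Scope of the method.}
Lemma \ref{lem-WZ} uses that the slope, the jump rate and the factor $p$ are constant. In the Markov-modulated model of \cite{DP}, the grid is generated by products of several factors and the coefficients are matrices. It would be interesting to know whether an analogue of \eqref{Lag} gives equally simple scale matrices there.

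\end{document}
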